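# Heading Locking in Rigid Differential-Drive Formations: A Disk Criterion, a Critical Strip, and a Sharp Area Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formation controllers for differential-drive robots often steer a point at distance $\ell$ ahead of each axle and let the headings follow. We ask in which slots of a rigid formation the heading *locks*, that is, forgets its initial value exponentially fast. The controlled points are assumed to track their slots asymptotically, by increments shorter than $2\ell$ that are realized exactly under zero-order hold. For a compact convex set of formation maneuvers, we give a necessary and sufficient condition for locking under arbitrary switching, with the exact worst-case rate. When the formation drives forward like a car, with bounded maneuvers and speed bounded below, every slot farther than $\ell$ from its virtual axle locks, with a rate bound independent of the curvature. Inside that strip, one closed forward route can apply any prescribed orientation-preserving Möbius maps to the headings, subject only to an explicit relation between mirror-image slots. Finally, a robot whose slot repeats a convex $n$-gon locks whenever the enclosed area exceeds $\frac n2\ell^2\sin\frac{2\pi}n$, and this constant is optimal for every $n\ge3$.

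**Index Terms.** Formation control, differential-drive robots, internal dynamics, switched systems, bicycle monodromy.

## I. Introduction

A team of $N$ differential-drive robots has $3N$ configuration variables, and a controller acting on look-ahead points regulates $2N$ of them. Choopojcharoen, Selim, Anjum, and Fidan [1] recently gave a sampled controller of this kind. It regulates the shape, centroid, and orientation of a rigid formation, and it realizes each commanded increment exactly. The $N$ robot headings are not part of that analysis. They matter in practice, because they determine the wheel commands, the positions of the chassis, and the directions of body-mounted sensors.

The heading is the classical internal state of look-ahead control. It is stable in forward motion and unstable in reverse [2], and the headings of a uniformly translating formation align [3]. For a follower at a fixed offset from a leader, local convergence is known on circles [4], and boundedness is known under restrictions on the leader's motion and the initial heading [5]. Trailer-like planners have also been analyzed under conditions on the leader's path [6].

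In continuous time, the same equation describes a bicycle with a prescribed front track. The map from initial to final heading is a Möbius transformation [7]. For a closed smooth track, it is hyperbolic if the curvature is smaller than $1/\ell$ in modulus [8]. It is also hyperbolic if the track is convex and encloses area greater than $\pi\ell^2$, as Menzin conjectured and Levi and Tabachnikov proved [9]. The exact sampled update of [1] turns out to be the discrete bicycle transformation, whose monodromy Tabachnikov and Tsukerman classified for convex cyclic polygons and for quadrilaterals [10].

These results place conditions on the route. A formation designer also chooses where each robot sits, so we ask which slots lock on *every* route, and what can happen in the others. To our knowledge, this question has not been studied. Under Assumptions 1 and 2 below, we prove the following.

- *Exact criterion under switching.* For a compact convex set of maneuvers that excludes rest, a slot locks on all references exactly when every admissible turning center is farther than $\ell$ from it. The worst rate occurs at a constant maneuver. For a single maneuver this is the familiar circle condition, and the theorem shows that switching costs nothing.
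- *A critical strip.* A slot at longitudinal offset $x$ with $|x|>\ell$ locks on every forward route, however tightly the route turns. For the slots with $|x|<\ell$, we determine all tuples of heading maps that a closed forward route can produce.
- *A sharp sampled Menzin theorem.* A convex track with $n$ sides, each shorter than $2\ell$, locks the heading if its area exceeds that of the regular $n$-gon inscribed in a circle of radius $\ell$.

Section II sets up the problem, and Section III derives the heading maps. Section IV proves the three results, and Section V applies them to the pentagon used in [1].

## II. Problem Formulation

### A. Notation

We identify the plane with $\mathbb C$, write $\mathrm j$ for the imaginary unit, and set $a\times b=\operatorname{Im}(\bar ab)$. Let $\mathbb M$ be the group of maps
$$
G(w)=\frac{aw+b}{\bar bw+\bar a},\qquad |b|<|a|,
$$
of the unit circle $\mathbb S^1$. An element other than the identity is elliptic, parabolic, or hyperbolic if it has zero, one, or two fixed points on $\mathbb S^1$. When the matrix of $G$ is scaled to determinant one, its norm is $\|G\|=|a|+|b|$, and
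$$
|G(w)-G(w')|=\frac{|w-w'|}{|\bar bw+\bar a|\,|\bar bw'+\bar a|}\ge\frac{|w-w'|}{\|G\|^2}. \tag{1}
$$
The robot index is omitted when only one robot is involved.

### B. Sampled heading model

A robot has axle center $p$, heading $q\in\mathbb S^1$, and controlled point $z=p+\ell q$. The zero-order-hold inversion of [1] realizes an increment $\Delta z[k]=z[k+1]-z[k]$ shorter than $2\ell$ by turning through the angle $2\alpha[k]$, where
$$
\alpha[k]=\arg\bigl(2\ell+\bar q[k]\,\Delta z[k]\bigr)\in(-\pi/2,\pi/2). \tag{2}
$$
Equivalently,
$$
q[k+1]=\frac{2\ell\,q[k]+\Delta z[k]}{\overline{\Delta z[k]}\,q[k]+2\ell}. \tag{3}
$$
This is the discrete bicycle transformation of [10], with length parameter $2\ell$.

**Assumption 1 (Exact realization).** The heading obeys (3), all increments satisfy $|\Delta z[k]|<2\ell$, and the sequence $z[k]$ does not depend on the initial headings.

The last condition holds for the ideal closed loop of [1] once the initial controlled points are fixed. In computing the increments, that controller uses the headings only to convert body-frame measurements into differences of controlled points.

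### C. Slots, twists, and routes

The reference is a sequence of poses $(z^*[k],q^*[k])\in\mathbb C\times\mathbb S^1$ with $q^*[k+1]\ne-q^*[k]$. Each robot has a constant *slot* $\xi=x+\mathrm jy$ in the formation frame. Its *track* is the sequence $z^*[k]+q^*[k]\xi$.

**Assumption 2 (Tracking).** The error $e[k]=z[k]-z^*[k]-q^*[k]\xi$ tends to zero.

This is what the local convergence theorem of [1] provides. Tracking is *exact* if $e\equiv0$.

We describe the maneuver at sample $k$ by its *twist* $\nu=(u,\tau)\in\mathbb C\times\mathbb R$, defined by
$$
\Delta z^*[k]=u\,(q^*[k]+q^*[k+1]),\qquad \Delta q^*[k]=\mathrm j\tau\,(q^*[k]+q^*[k+1]). \tag{4}
$$
If the formation turns through $2\beta\in(-\pi,\pi)$, then $\tau=\tan\beta$. For $\tau\ne0$, the maneuver is a rotation about the *turning center* $c=\mathrm ju/\tau$, written in the formation frame.

A twist is *forward* if $u$ is real and positive. The reference then advances along a circular arc of curvature $\kappa=\tau/u$ that is tangent to $q^*$ at both ends. The formation moves like a car whose *virtual axle* is the line $x=0$. A *forward route* is a reference whose twists are forward and bounded and satisfy $u[k]\ge u_0$ for some $u_0\in(0,\ell)$. A reference is *closed* if it is periodic.

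### D. Problem statement

We say that the heading *locks with factor* $\rho<1$ if, after at most one initial heading is excluded, any two solutions of (3) satisfy
$$
\limsup_{k\to\infty}|q[k]-q'[k]|^{1/k}\le\rho .
$$
The excluded heading is the analogue of reversing exactly along a straight line. We address three problems.

1. **Safe slots:** find the slots that lock on every reference built from a given set of twists, and their worst factor.
2. **Unsafe slots:** describe what closed forward routes can do to the headings in the strip $|x|<\ell$.
3. **Convex laps:** find how much area a convex closed track must enclose to force locking.

## III. Möbius Structure

### A. Heading map in the formation frame

Let $w=q/q^*=e^{\mathrm j\psi}$ be the relative heading. For a slot $\xi$ and a twist $\nu$, define
$$
b=\frac{u+\mathrm j\tau\xi}{\ell},\qquad H(\nu)=\begin{bmatrix}-\mathrm j\tau&b\\ \bar b&\mathrm j\tau\end{bmatrix},\qquad Q(\nu)=|b|^2-\tau^2 . \tag{5}
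$$
Then $H$ is real-linear in $\nu$, and $H^2=QI$. For $\tau\neq0$,
$$
Q(\nu)=\tau^2\left(\frac{|\xi-c|^2}{\ell^2}-1\right). \tag{6}
$$

**Lemma 1 (One-step map).** *Under exact tracking, $w[k+1]=F_{\nu[k]}(w[k])$, where $F_\nu$ is the Möbius map with matrix $I+H(\nu)$. The bound $|\Delta z|<2\ell$ is equivalent to $Q<1$. Under Assumption 2, the same holds with the effective twist obtained by adding $(e[k+1]-e[k])/(q^*[k]+q^*[k+1])$ to $u[k]$. This correction tends to zero if the twists are bounded.*

*Proof.* We have $q^*[k]+q^*[k+1]=2\cos\beta\,e^{\mathrm j\beta}q^*[k]$. By (4), the increment of the track is $\ell b$ times this number. Substitution in (3) gives
$$
w[k+1]=\frac{e^{-\mathrm j\beta}w[k]+b\cos\beta}{\bar b\cos\beta\;w[k]+e^{\mathrm j\beta}} .
$$
Dividing the numerator and denominator by $\cos\beta$ yields $I+H$. The step length is $2\ell|b|\cos\beta$, which is below $2\ell$ exactly when $|b|^2<1+\tau^2$. A tracking error adds $e[k+1]-e[k]$ to the increment, and bounded twists keep $\cos\beta$ away from zero. ∎

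Consider a closed reference of period $n$ whose track has steps shorter than $2\ell$. Its *lap map* is $G=F_{\nu[n-1]}\circ\dots\circ F_{\nu[0]}\in\mathbb M$. It is conjugate by a rotation to the composition of the maps (3) along the track.

### B. Tests for locking

**Lemma 2 (Locking tests).** *Let Assumptions 1 and 2 hold.*

1. *Suppose that $\mathbb S^1$ is the union of two closed arcs $J,J'$, each with a $C^1$ coordinate. Suppose that, for all large $k$, the one-step map sends $J$ into itself and its inverse sends $J'$ into itself, both with Lipschitz constant $\rho<1$. Then all solutions but at most one eventually remain in $J$, and these solutions approach each other as $O(\rho^k)$.*
2. *On a closed reference with lap map $G\in\mathbb M$, the heading locks if and only if $G$ is hyperbolic. In that case, all solutions but at most one converge to the periodic sequence generated by the attracting fixed point of $G$.*

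*Proof.* 1) Let the hypothesis hold for $k\ge k_0$. A solution that visits $J$ at such a sample stays there, and the contraction applies. Two solutions that stay in $J'$ for all $k\ge k_0$ are, at sample $k_0$, within $\rho^{k-k_0}$ times the length of $J'$ for every $k\ge k_0$. They therefore coincide.

2) The maps $G_r$ of the successive actual laps converge to $G$. If $G$ is not hyperbolic, its normalized matrix has spectral radius one. The products of the $G_r$ then grow subexponentially, and (1) excludes locking.

If $G$ is hyperbolic, choose a projective coordinate $t$ in which $G(t)=\varrho t$ with $0<\varrho<1$. Part 1 applies to the maps $G_r$ on the arcs $|t|\le1$ and $|1/t|\le1$. On the first arc, $|t_{r+1}|\le\varrho|t_r|+o(1)$, so $t_r\to0$. The steps within a lap converge to their nominal values and are uniformly Lipschitz, so both conclusions extend to all samples. ∎

### C. Mirror slots

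Let the twist be forward and $|x|<\ell$. Substituting $w=(1+\mathrm jt)/(1-\mathrm jt)$ in Lemma 1 shows that, in the coordinate $\chi=(\ell+x)\tan(\psi/2)$, the map $F_\nu$ is
$$
\chi\longmapsto\frac{(\ell-u+\tau y)\,\chi+(x^2-\ell^2)\,\tau}{\tau\chi+\ell+u-\tau y}.
$$
This expression is even in $x$. Hence the lap maps of the mirror slots $\pm x+\mathrm jy$ satisfy
$$
G_{-x+\mathrm jy}=C_x\,G_{x+\mathrm jy}\,C_x^{-1} \tag{7}
$$
on every closed forward route, where $C_x\in\mathbb M$ multiplies $\tan(\psi/2)$ by $(\ell+x)/(\ell-x)$. That the two maps are conjugate is an instance of [10, Theorem 2]. Equation (7) gives the conjugating map explicitly and shows that it is the same for all routes.

## IV. Locking Analysis

Assumptions 1 and 2 are in force throughout this section.

### A. Arbitrary switching

**Theorem 1 (Disk criterion and exact rate).** *Let $K$ be a nonempty compact convex set of twists with $Q_*=\min_KQ<1$.*

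1. *If $Q_*>0$, then on every reference with twists in $K$ the heading locks with factor*
$$
\rho_*=\frac{1-\sqrt{Q_*}}{1+\sqrt{Q_*}} .
$$
2. *Let the twist be constant and equal to a minimizer of $Q$, with exact tracking. If $Q_*>0$, the heading locks with no factor below $\rho_*$. If $Q_*\le0$, it does not lock.*

By (6), $Q_*>0$ means that $0\notin K$ and that no turning center of $K$ lies in the closed disk of radius $\ell$ about the slot. The disk has a simple meaning. A robot can turn rigidly with the formation only if its axle line passes through the turning center, and its possible axle lines are the tangents to that disk.

*Proof.* The eigenvalues of $I+H$ are $1\pm\sqrt Q$. At a minimizer, the ratio of the smaller modulus to the larger is $\rho_*$ if $Q_*>0$, and one otherwise. Part 2 follows by applying (1) to the powers of this matrix.

For part 1, the group $\exp(tH(\nu))$ acts on $\mathbb S^1$ as the flow of
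$$
\dot\psi=2f_\nu(\psi),\qquad f_\nu(\psi)=\operatorname{Im}(be^{-\mathrm j\psi})-\tau .
$$
When $Q>0$, the function $f_\nu$ has exactly two zeros per period, with slopes $\pm\sqrt Q$. When $0<Q<1$, the identity $H^2=QI$ shows that $I+H$ is a scalar multiple of $\exp(\mu H)$, where
$$
\mu=\frac{\operatorname{artanh}\sqrt Q}{\sqrt Q}. \tag{8}
$$
Thus $F_\nu$ is the time-$\mu$ map of this flow.

*Step 1: a common invariant arc.* Extend $f_\nu$ to the function $\operatorname{Im}(b\bar\zeta)-\tau$ on the disk $|\zeta|\le1$. It is affine in $\zeta$ and linear in $\nu$. For each $\nu\in K$, its maximum $|b|-\tau$ is positive and its minimum $-|b|-\tau$ is negative. By the minimax theorem, there are points $\zeta_1,\zeta_2$ at which it is respectively positive and negative for all $\nu\in K$.

Extending the segment $\zeta_1\zeta_2$ to a chord preserves the signs at its ends. We obtain $\psi_1<\psi_2<\psi_1+2\pi$ with
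$$
f_\nu(\psi_1)>0>f_\nu(\psi_2),\qquad \nu\in K. \tag{9}
$$
Set $J=[\psi_1,\psi_2]$ and $J'=[\psi_2,\psi_1+2\pi]$. Each $f_\nu$ has one zero in $J$, with slope $-\sqrt{Q(\nu)}$, and one in $J'$, with slope $\sqrt{Q(\nu)}$.

*Step 2: a common metric.* Fix $0<\lambda<\sqrt{Q_*}$ and $\psi\in J$. By Step 1, the compact convex set $\{(f_\nu(\psi),f_\nu'(\psi)):\nu\in K\}$ misses the closed ray $\{0\}\times[-\lambda,\infty)$. Strict separation gives $c_1\in\mathbb R$ and $c_2\ge0$ with
$$
c_1f_\nu(\psi)+c_2\bigl(f_\nu'(\psi)+\lambda\bigr)<0,\qquad\nu\in K .
$$
By compactness we may increase $c_2$ slightly, so assume $c_2>0$. Then $h=c_1/c_2$ satisfies
$$
f_\nu'(\psi)+h\,f_\nu(\psi)<-\lambda,\qquad\nu\in K. \tag{10}
$$
This condition is open in $\psi$ and convex in $h$. A partition of unity therefore gives a continuous function $h(\psi)$ that satisfies (10) on all of $J$.

Define a coordinate $\sigma$ on $J$ by $\sigma'=\exp\int h$. The flow becomes $\dot\sigma=2\sigma'f_\nu$. The derivative of this vector field with respect to $\sigma$ is $2(f_\nu'+hf_\nu)<-2\lambda$.

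*Step 3: contraction per sample.* The strict inequalities (9), (10), and $Q>\lambda^2$ persist on a neighborhood of $K$. By Lemma 1, they hold for the effective twists at all large $k$, and these twists also have $Q<1$. The time (8) increases with $Q$, so $\lambda\mu\ge\operatorname{artanh}\lambda$. Each such step maps $J$ into itself with Lipschitz constant at most
$$
e^{-2\lambda\mu}\le\frac{1-\lambda}{1+\lambda}
$$
in the coordinate $\sigma$. The same construction for $-f_\nu$ on $J'$ gives this bound for the inverse steps, and Lemma 2 applies. The arc $J$, and hence the excluded solution, does not depend on $\lambda$. Letting $\lambda\to\sqrt{Q_*}$ completes the proof. ∎

### B. The critical strip

**Corollary 1 (Slots that lock on every forward route).** *A slot $\xi=x+\mathrm jy$ locks on every forward route if and only if $|x|>\ell$ or $\xi=\pm\ell$. For $|x|>\ell$, the worst factor over the forward routes with $u[k]\ge u_0$ is exactly*
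$$
\frac{1-\lambda}{1+\lambda},\qquad \lambda=\frac{u_0}{\ell}\sqrt{\frac{x^2-\ell^2}{x^2+y^2-\ell^2}}, \tag{11}
$$
*and it is attained at the constant curvature $\kappa_*=y/(x^2+y^2-\ell^2)$. For $\xi=\pm\ell$, the worst factor has the same form with $\lambda=u_0/\ell$.*

*Proof.* A forward twist has
$$
\ell^2Q=u^2\bigl[(1-\kappa y)^2+\kappa^2(x^2-\ell^2)\bigr]. \tag{12}
$$
If $|x|>\ell$, the bracket is minimized at $\kappa_*$, with value $(x^2-\ell^2)/(x^2+y^2-\ell^2)$. Apply Theorem 1 to a rectangle $[u_0,u_1]\times[-\tau_1,\tau_1]$ that contains the twists of the route and the point $(u_0,\kappa_*u_0)$. If $\xi=\pm\ell$, the bracket equals one and the same argument applies.

For every other slot, the bracket is nonpositive at some curvature: take $\kappa=1/y$ if $y\ne0$, and $\kappa$ large if $y=0$. By Theorem 1, the heading does not lock on that circle. ∎

**Remark 1 (Lateral slip).** When a smooth curve is sampled together with its unit tangent, as in [1], $u$ is only approximately real. Suppose that the twists are bounded, $\operatorname{Re}u\ge u_0$, and $|\arg u|\le\delta<\pi/2$. Formula (12) holds with $|u|$ in place of $u$ and with the slot rotated by $-\arg u$. Theorem 1 therefore gives locking whenever $|x|\cos\delta-|y|\sin\delta>\ell$.

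### C. Inside the strip

All robots share one route, and the route cannot reverse. One might therefore expect many constraints among their lap maps. Within the strip, (7) is the only one.

**Theorem 2 (Arbitrary lap maps).** *Let $\xi_1,\dots,\xi_m$ be slots with $|x_i|<\ell$ whose pairs $(|x_i|,y_i)$ are distinct. For any $G_1,\dots,G_m\in\mathbb M$ and any $\varepsilon>0$, there is a closed forward route with $u[k]+|\tau[k]|<\varepsilon$ on which slot $\xi_i$ has lap map exactly $G_i$ for every $i$.*

The proof uses the Lie-saturation method of Jurdjevic and Kupka [11]. In general, no single forward twist is elliptic for all slots at once. Step 3 overcomes this.

*Proof.* Let $\mathcal G=SE(2)\times\mathbb M^m$, a connected Lie group with Lie algebra $\mathfrak g$. A twist $\nu$ multiplies the reference pose on the right by a rigid motion $E(\nu)$. For small $\nu=(u,\tau)\in\mathbb R^2$, set
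$$
\Phi(\nu)=\bigl(E(\nu)^{-1},F_{1,\nu},\dots,F_{m,\nu}\bigr)\in\mathcal G,
$$
where $F_{i,\nu}$ is the one-step map of slot $\xi_i$. Decrease $\varepsilon$ if necessary, and let $\mathcal S$ be the semigroup generated by the $\Phi(\nu)$ with $u>0$ and $u+|\tau|<\varepsilon$. It suffices to show that $\mathcal S=\mathcal G$, because a word with product $(\mathrm{id},G_1,\dots,G_m)$ is the required lap.

Write $d\Phi_0(u,\tau)=uX+\tau Y$. In $\mathfrak{se}(2)$, the component of $X$ is a nonzero translation and that of $Y$ is a nonzero rotation. The other components are $X_i=H_i(1,0)$ and $Y_i=H_i(0,1)$, which lie in the simple algebra $\mathfrak{su}(1,1)$. For the form $\langle A,B\rangle=\frac12\operatorname{tr}AB$, equation (5) gives
$$
\langle X_i,X_i\rangle=\frac1{\ell^2},\qquad\langle X_i,Y_i\rangle=-\frac{y_i}{\ell^2},\qquad\eta_i:=\langle Y_i,Y_i\rangle=\frac{|\xi_i|^2}{\ell^2}-1. \tag{13}
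$$
The Gram determinant of $X_i,Y_i$ is $\Gamma_i=(x_i^2-\ell^2)/\ell^4<0$.

*Step 1: $X$ and $Y$ generate $\mathfrak g$.* Let $\mathfrak h$ be the algebra they generate. The bracket $[X_i,Y_i]$ is nonzero and orthogonal to the nondegenerate plane spanned by $X_i,Y_i$. Thus $\mathfrak h$ projects onto the $i$th simple factor, with a kernel $\mathfrak k_i$ of codimension three.

Suppose that $\mathfrak k_i=\mathfrak k_r$. Then an automorphism of $\mathfrak{su}(1,1)$ sends $(X_i,Y_i)$ to $(X_r,Y_r)$. It preserves the Killing form, which is a multiple of $\langle\cdot,\cdot\rangle$, so (13) gives $(|x_i|,y_i)=(|x_r|,y_r)$ and $i=r$. Hence, for $r\neq i$, the ideal $\mathfrak k_r$ projects to a nonzero ideal of the $i$th factor, and so onto that factor.

The second derived algebra $\mathfrak h''$ also projects onto the $i$th factor, and its $\mathfrak{se}(2)$ component is zero. The iterated bracket of $\mathfrak h''$ with all $\mathfrak k_r$, $r\ne i$, lies in each of these ideals and still projects onto the $i$th factor. It therefore equals that factor. Since $\mathfrak h$ also projects onto $\mathfrak{se}(2)$, we have $\mathfrak h=\mathfrak g$.

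*Step 2: available directions.* Define
$$
\mathcal W=\{Z\in\mathfrak g:\exp(tZ)\in\overline{\mathcal S}\text{ for all }t\ge0\}.
$$
This is a closed cone, and it is convex by the Lie product formula. Because $\Phi(t\nu/n)^n\to\exp t(uX+\tau Y)$, it contains $uX+\tau Y$ for all $u>0$ and all $\tau$. Letting $u\to0$ gives $\pm Y\in\mathcal W$. Conjugation by $\exp(tY)$ then shows that $\mathcal W$ is invariant under $e^{t\operatorname{ad}Y}$ for all real $t$. In particular,
$$
Z=\tfrac12\bigl(e^{t\operatorname{ad}Y}X+e^{-t\operatorname{ad}Y}X\bigr)+\kappa Y\in\mathcal W,\qquad t,\kappa\in\mathbb R. \tag{14}
$$

*Step 3: a direction that is elliptic in every factor.* Put $D_i=\eta_iX_i-\langle X_i,Y_i\rangle Y_i$. Traceless $2\times2$ matrices satisfy $AB+BA=2\langle A,B\rangle I$, which gives $(\operatorname{ad}Y_i)^2X_i=4D_i$ and $(\operatorname{ad}Y_i)^2D_i=4\eta_iD_i$. Therefore
$$
Z_i=X_i+\kappa Y_i+\frac{\cosh(2t\sqrt{\eta_i})-1}{\eta_i}\,D_i ,
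$$
with the quotient read as its limit when $\eta_i=0$. Using $\langle D_i,Y_i\rangle=0$, $\langle D_i,X_i\rangle=\Gamma_i$, and $\langle D_i,D_i\rangle=\eta_i\Gamma_i$, we obtain
$$
\langle Z_i,Z_i\rangle=\langle X_i+\kappa Y_i,X_i+\kappa Y_i\rangle+\Gamma_i\,\frac{\sinh^2(2t\sqrt{\eta_i})}{\eta_i}. \tag{15}
$$
The last quotient is nonnegative for every real $\eta_i$, and it tends to infinity with $t$ when $\eta_i\ge0$.

First choose $\kappa>0$ so large that the first term of (15) is negative for every $i$ with $\eta_i<0$. Since $\Gamma_i<0$, we can then choose $t$ so large that (15) is negative for all $i$. Each $Z_i$ now generates a circle subgroup. So does the $\mathfrak{se}(2)$ component of $Z$, which is a translation plus a nonzero rotation.

Thus $\exp(\mathbb RZ)$ lies in a torus, and recurrence gives $-Z\in\mathcal W$. By (14),
$$
-e^{t\operatorname{ad}Y}X=-2Z+2\kappa Y+e^{-t\operatorname{ad}Y}X\in\mathcal W ,
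$$
so $-X\in\mathcal W$. Now $\pm X,\pm Y\in\mathcal W$, and Step 1 implies $\overline{\mathcal S}=\mathcal G$.

*Step 4: exact realization.* Regard the product $P$ of a word as a function of its twists, and let $V\subset\mathfrak g$ be the image of $P^{-1}dP$. Choose a word for which $\dim V$ is maximal. For any other word, with data $P'$ and $V'$, the concatenation with product $PP'P$ has image
$$
\operatorname{Ad}\bigl((P'P)^{-1}\bigr)V+\operatorname{Ad}(P^{-1})V'+V .
$$
By maximality this sum equals $V$. The elements $P'P$ are dense in $\mathcal G$, so $V$ is an $\operatorname{Ad}$-invariant subspace, hence an ideal, and it contains every $V'$. One-letter words with $\nu\to0$ give $X,Y\in V$. Hence $V=\mathfrak g$, and $\mathcal S$ contains a nonempty open set $O$.

For any $g\in\mathcal G$, the open set $gO^{-1}$ meets the dense set $\mathcal S$. It follows that $g\in\mathcal SO\subset\mathcal S$. ∎

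**Remark 2 (Consequences and limits).** By Lemma 2, any prescribed subset of these $m$ robots can be made to lock while the others do not. One can also take the $G_i$ to be rotations whose angles, together with $2\pi$, are rationally independent. Under exact tracking, the controlled points are then periodic while the headings at the ends of laps are dense in an $m$-torus. The theorem gives no bound on the length or curvature of the route.

### D. Convex laps

A turning center may cross a robot's disk without destroying locking. The next result needs no condition on the turning centers and applies to any slot whose track is convex. Convex polygons are traversed once and may have straight angles.

**Theorem 3 (Sharp sampled area threshold).** *Let the reference be closed with period $n\ge3$. Suppose that the track of a slot is a convex $n$-gon with side lengths in $(0,2\ell)$ and area*
$$
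A>c_n\ell^2,\qquad c_n=\frac n2\sin\frac{2\pi}n .
$$
*Then the lap map is hyperbolic and the heading locks. For every $n$, the conclusion can fail when $A=c_n\ell^2$.*

Steps 1 and 2 below are discrete versions of ideas in [9]. That proof starts from a very large track and uses the fact that a parabolic rear track has signed length zero. Here, enlarging the track violates the step bound, and the discrete parabolicity condition is nonlinear [10, Theorem 7]. We instead keep two periodic solutions apart by the sign of a mixed area while flexing the polygon into a cyclic one.

We use two classical facts. A convex polygon with at most $n$ vertices in a unit disk has area at most $c_n$. For planar convex bodies $C,C'$, the quadratic polynomial that equals $\operatorname{area}(C+tC')$ for $t\ge0$ has real roots, which is Minkowski's mixed-area inequality [12].

*Proof.* Scale to $\ell=1$ and, after a reflection if necessary, orient the track $z=(z_k)$ counterclockwise. Let $\phi_k$ be the direction of its $k$th side, chosen nondecreasing with $\phi_{k+n}=\phi_k+2\pi$. Write solutions along the track as $q_k=e^{\mathrm j\theta_k}$, where $\theta_{k+1}=\theta_k+2\alpha_k$ and $\alpha_k$ is given by (2). Call a solution a *loop* if $\theta_{k+n}=\theta_k+2\pi$.

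*Step 1: loops turn monotonically.* The map $\theta_k\mapsto\theta_{k+1}$ is strictly increasing and fixes every point of $\phi_k+\pi\mathbb Z$. Let $\gamma_k=\phi_k-\theta_k$ and $r\in\mathbb Z$. If $\gamma_k\ge r\pi$, then
$$
\gamma_{k+1}\ge r\pi+\phi_{k+1}-\phi_k,
$$
with strict inequality if $\gamma_k>r\pi$. Consequently $\gamma_{k+n}>r\pi$.

For a loop, $\gamma_k$ is periodic. It therefore avoids $\pi\mathbb Z$, and the nondecreasing sequence $\lfloor\gamma_k/\pi\rfloor$ is constant. By (2), $\alpha_k$ has the sign of $\sin\gamma_k$. Since $\sum\alpha_k=\pi$ over one period, every $\alpha_k$ lies in $(0,\pi/2)$.

*Step 2: a sign attached to each loop.* Let $p_k=z_k-q_k$ and $d_k=e^{\mathrm j(\theta_k+\alpha_k)}$. Then $q_k+q_{k+1}=2\cos\alpha_k\,d_k$, and (2) says that $2q_k+\Delta z_k$ is a positive multiple of $d_k$. Subtracting gives $p_{k+1}-p_k=s_kd_k$ with $s_k$ real. Define
$$
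\Lambda=\sum_{k=0}^{n-1}s_k\cos\alpha_k .
$$
The signed area $\mathcal A(v)=\frac12\sum v_k\times v_{k+1}$ of closed polygons satisfies
$$
\mathcal A(p+v)=\mathcal A(p)+\mathcal A(v)+\tfrac12\sum(v_k+v_{k+1})\times(p_{k+1}-p_k). \tag{16}
$$
For $v=q$, the last sum vanishes. Step 1 and the concavity of the sine on $(0,\pi)$ give $0<\mathcal A(q)=\frac12\sum\sin2\alpha_k\le c_n$. Hence $\mathcal A(p)=\mathcal A(z)-\mathcal A(q)>0$.

The convex polygon $\tilde q=-\mathrm jq$ has sides $2\sin\alpha_k\,d_k$, parallel to those of $p$. By (16),
$$
\mathcal A(p+t\tilde q)=\mathcal A(p)+t\Lambda+t^2\mathcal A(q).
$$
For large $t_0$, the polygon $p+t_0\tilde q$ is convex. For $t\ge t_0$, the polygon $p+t\tilde q$ is its Minkowski sum with $(t-t_0)\tilde q$. The quadratic therefore has real roots, and
$$
\Lambda^2\ge4\mathcal A(p)\mathcal A(q)>0. \tag{17}
$$
This holds for every loop of every convex $n$-gon with sides in $(0,2)$ and area greater than $c_n$.

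*Step 3: continuation.* Let $\mathcal P$ be the compact set of counterclockwise convex polygons with the given sequence of side lengths, first vertex at the origin, and area at least $A$. Call a polygon in $\mathcal P$ *good* if it has a loop with $\Lambda>0$ and a loop with $\Lambda<0$.

The lap map of a good polygon has two fixed points, so it is hyperbolic or the identity. If it were the identity, every solution would be a loop, and by continuity one would have $\Lambda=0$. This contradicts (17). Good polygons thus have hyperbolic lap maps.

Hyperbolic fixed points persist under perturbation, so the good set is open in $\mathcal P$. It is also closed, because limits of loops are loops and (17) prevents $\Lambda$ from vanishing in the limit.

Suppose that some polygon in $\mathcal P$ is not good. The set of such polygons is compact and open in $\mathcal P$. A polygon $z$ of largest area in it is therefore a local maximizer of area among all convex polygons with these side lengths.

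*Step 4: $z$ is cyclic.* We use Steiner's four-hinge argument. Suppose first that $z_k$ has a straight angle. Let $z_a,z_b$ be the nearest true corners on either side, and let $z_c$ be a third true corner. Keep the four chains between these vertices rigid, and move $z_k$ outward to a small height $h$ over the chord $z_az_b$. The length of that chord, and hence the area of the triangle $z_az_bz_c$, changes by $O(h^2)$. The new triangle $z_az_kz_b$ has area of order $h$. Convexity is preserved and the total area increases, a contradiction.

Every four vertices thus form a strictly convex quadrilateral. By Bretschneider's formula, a small flex increases its area unless it is cyclic. Carrying the intervening chains along rigidly would increase the area of $z$. All vertices therefore lie on one circle.

*Step 5: cyclic polygons in $\mathcal P$ are good.* The periodic solutions here are the rigid rotations of [10, Theorem 6]. Move the origin to the circumcenter, and write $z_k=Re^{\mathrm j\omega_k}$ with $\omega_{k+1}-\omega_k=2\beta_k>0$ and $\sum\beta_k=\pi$. The area exceeds $c_n$, so $R>1$.

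If some $\beta_k\ge\pi/2$, the polygon lies in the disk that has side $k$ as a diameter. That disk has radius below one, which is impossible for the same reason. Thus all $\beta_k<\pi/2$.

Let $r=\pm\sqrt{R^2-1}$ and $q_k=e^{\mathrm j\omega_k}(1+\mathrm jr)/R$. Then $z_k-q_k=-\mathrm jrq_k$, and
$$
2q_k+\Delta z_k=2(\cos\beta_k+r\sin\beta_k)\,e^{\mathrm j\beta_k}q_k .
$$
The step bound $R\sin\beta_k<1$ gives $|r|\sin\beta_k<\cos\beta_k$. By (2), $q_k$ is a solution with $\alpha_k=\beta_k$, so it is a loop. It has $s_k=2r\sin\beta_k$ and $\Lambda=r\sum\sin2\beta_k$. Both signs occur, so $z$ is good. This contradicts the choice of $z$ in Step 3. Every polygon in $\mathcal P$ is therefore good, and Lemma 2 gives locking.

*Sharpness.* The slot $\xi=\ell$ under the constant twist $(0,\tan(\pi/n))$ traces a regular $n$-gon with area $c_n\ell^2$ and sides shorter than $2\ell$. Here $Q=0$, so the heading does not lock by Theorem 1. ∎

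**Remark 3 (Scope).** The step bound cannot be dropped. By [10, Theorem 8], a rhombus whose half-diagonals differ by more than $2\ell$ has elliptic monodromy, whatever its area. If the formation keeps a fixed orientation, all slots share one lap map. Under the hypotheses of Theorem 3, all headings then converge to a common periodic sequence, apart from at most one initial heading per robot.

## V. Application to a Five-Robot Pentagon

The formation in [1] is a regular pentagon with side $0.75$ m and circumradius $0.638$ m. The anchor is at the front, and $\ell=0.22$ m. The table lists the slots and the coefficient $\lambda\ell/u_0$ from (11). The values come from the formulas above, not from experiments.

| Robots | $x$ [m] | $y$ [m] | Locks on every forward route | $\lambda\ell/u_0$ |
|---|---|---|---|---|
| Anchor | $0.638$ | $0$ | yes | $1$ |
| Side pair | $0.197$ | $\pm0.607$ | no | n/a |
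| Rear pair | $-0.516$ | $\pm0.375$ | yes | $0.78$ |

The side robots lie $2.3$ cm inside the strip. By (6), the inner one fails to lock on every circle with radius between $0.51$ and $0.70$ m, even when the shape, centroid, and orientation errors are all zero.

The radius of curvature of the hardware figure eight in [1] falls to about $0.5$ m, so its turning center crosses the disks of both side robots. Theorem 1 gives them no guarantee on that route. We do not claim that they fail to lock there.

Rotating the pentagon within the formation frame does not help, since one vertex is always within $18^\circ$ of the virtual axle. Either of two other changes makes all five robots lock on every forward route. One is to choose $\ell<0.197$ m. The other is to let the point $0.16$ m behind the centroid follow the route, which gives $|x|>0.35$ m for every slot.

## VI. Conclusion

Under exact sampled realization with steps shorter than $2\ell$, convergence of the controlled points does not by itself settle the headings. For compact convex sets of maneuvers, locking is decided by one quadratic form, whose minimum also gives the exact rate. On forward routes, slots farther than $\ell$ from the virtual axle always lock, while slots closer than $\ell$ admit arbitrary lap maps up to the mirror relation. On convex $n$-gons, area greater than $\frac n2\ell^2\sin\frac{2\pi}n$ forces locking, and no smaller constant suffices.

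Two questions remain open here. One is which tuples of lap maps are attainable under a prescribed curvature bound. The other is whether Theorem 3 extends to the nonconvex tracks that offset slots can trace on a convex route.
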